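# QUADRATICALLY CONVERGENT INTERIOR POINT METHODS FOR DEGENERATE CONVEX SEMIALGEBRAIC PROGRAMS WITH POLYNOMIAL COST PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two algorithms are given for minimizing a linear function over a convex body in $\mathbb R^n$ whose boundary lies in the zero set of a nonzero polynomial of degree at most $d$. The polynomial is accessed only through its values. The first algorithm follows the central path of any $\nu$-self-concordant barrier and, from a well-centered start, needs $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps. The second uses a separation oracle instead of a barrier. In exact real arithmetic, the cost of an iteration is polynomial in $n$, $d$ and, for the first algorithm, $\nu$. Both algorithms draw one random sample at the outset, and with probability one the optimality gap converges Q-quadratically. No strict complementarity, nondegeneracy, uniqueness or growth condition is assumed. The results cover all bounded, strictly feasible hyperbolic programs and convex polynomial programs. The iteration at which the quadratic rate sets in depends on the instance and is not bounded here.

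**Key words.** interior point, quadratic convergence, degenerate problem, hyperbolic programming, convex polynomial programming

**AMS subject classifications.** 90C51, 90C25, 14P10

## 1. Introduction.

Ye, Güler, Tapia, and Zhang [22] showed in 1993 that an interior point method for linear programming can be both polynomial and quadratically convergent. Beyond linear programming, degeneracy makes the two properties hard to combine. Monteiro and Wright [12] proved that a large class of first order methods cannot converge superlinearly on linear complementarity problems without a strictly complementary solution. For sufficient complementarity problems the difficulty is limited, because the central path is analytic in $\sqrt\mu$ [19] and higher order predictors restore superlinear convergence [20]. Potra [16] achieved this in a wide neighborhood, with $O((1+\kappa)\sqrt nL)$ iterations and a fixed number of backsolves per iteration. His second order method has a switch that selects the parameter $\mu$ or $\sqrt\mu$. Its Q-order is 3 for problems known to be nondegenerate and 1.5 in general.

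With nonlinear constraints two parameters are not enough. Consider

$$\text{minimize } x_n\quad\text{subject to}\quad x_{i+1}\ge x_i^2\ \ (1\le i<n),\quad x_n\le1. \tag{1.1}$$

On its central path $x_2$ is of order $\mu^{1/2^{n-2}}$, so the path can be analytic in $\mu^{1/\rho}$ only if $\rho\ge2^{n-2}$. The classical superlinear results for semidefinite programming exclude such problems by assuming strict complementarity [10]. The results of Nesterov and Tunçel [15] for hyperbolic programming also require regularity of the solution, as does the semismooth Newton method of [3].

Basu and Mohammad-Nezhad [1] proved that every semidefinite central path is analytic in some $\mu^{1/\rho}$. Mohammad-Nezhad, Sampourmahani, and Terlaky [11] recently used such reparametrizations to construct superlinearly convergent methods for semidefinite programming. Their rates are governed by the ratio $(r+1)/\rho$, where $r$ is the order of the method. On (1.1) this ratio exceeds one only for exponentially large $r$.

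Algebraic methods need no regularity, but they are also exponentially expensive. Renegar's algorithm [17] has cost proportional to $\log\log(1/\varepsilon)$, with a factor exponential in $n$. Deflation [8, 9] restores quadratic convergence at an isolated singular root, with cost bounds that depend on its multiplicity, which may be exponential.

In the present paper we show that for convex problems degeneracy need not cost more than a polynomial amount of work per iteration. The only structure we use is a polynomial $p$ that vanishes on the boundary of the feasible set. It is given by a black box, so it may have exponentially many terms, and no matrix representation of the feasible set is required.

The construction has three parts.

1. In suitable affine coordinates, the level set with optimality gap $g$ is asymptotically a fixed convex body scaled by $\operatorname{diag}(g^{w_1},\dots,g^{w_n})$. The exponents $w_i$ take the place of the switch in [16].
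2. In these coordinates all monomials of $p$ of low weight vanish.Ihis condition is nonsingular with respect to the relevant changes of coordinates, however degenerate the optimization problem is.
3. The condition involves exponentially many coefficients, and the $w_i$ may have exponentially large denominators. We solve it to the required accuracy with polynomially many evaluations of $p$, using one short discrete Fourier transform for each difference $w_i-w_j$.

The first part is related to Schulz's normal form for smooth convex functions of finite type [18]. The second was suggested by the uniqueness of optimal destabilizing flags in invariant theory [7]. Our sampling lemma is the dimension argument of Heintz and Schnorr [6]. Trying a fast step before a safe step is an idea used by Wright and Zhang [21].

Sections 2 and 3 construct a predictor that squares the gap. Section 4 inserts it into a path following method (Theorems 4.1 and 4.3), and section 5 gives a version without a barrier (Theorem 5.1).

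**Conventions.** We identify $y\in\mathbb R^n$ with $(y_0,y_1,\dots,y_n)$, where $y_0=1$, and write $e_0,\dots,e_n$ for the unit vectors. An affine map is then a matrix whose row 0 is $e_0^T$. An affine vector field is a matrix $\xi$ whose row 0 vanishes, and

$$L_\xi f(y)=\sum_{i\ge1,\ j\ge0}\xi_{ij}\,y_j\,\partial_if(y).$$

The norm of a polynomial is the sum of the absolute values of its coefficients. The dilation of an ellipsoid $E$ by the factor $r$ about its center is denoted by $r\cdot E$.

Computations are in exact real arithmetic. Elementary functions have unit cost, and a symmetric eigenvalue decomposition costs $O(n^3)$. Constants in complexity bounds are absolute. Constants in asymptotic estimates may depend on the problem, and on the sample $Y$ and the number $R$ introduced below.

## 2. The problem and its level sets.

Let $D\subset\mathbb R^n$, $n\ge2$, be nonempty, bounded, open and convex. After a linear change of variables, minimizing a nonzero linear function over $\overline D$ takes the form

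$$v^*=\min\{x_n:\ x\in\overline D\}. \tag{2.1}$$

Throughout the paper we assume that we know $d$ and can evaluate a real polynomial $p$ such that

$$p\not\equiv0,\qquad \deg p\le d,\qquad p=0\ \text{ on }\partial D. \tag{2.2}$$

The polynomial may have repeated or extraneous factors. If $D$ is described by polynomial inequalities, their product will do. Interpolation along lines gives the value and the gradient of $p$ at a complex point from $O(nd^2)$ values at real points.

For $g\ge0$ let

$$D_g=\{x\in\overline D:\ x_n\le v^*+g\},$$

so that $D_0$ is the solution set. Given weights $0=w_0\le w_1\le\dots\le w_n=1$, put

$$\Lambda(t)=\operatorname{diag}(t^{w_0},\dots,t^{w_n}).$$

The weight of a monomial $y^\alpha$ is $\langle\alpha,w\rangle=\sum_{i\ge1}\alpha_iw_i$.

**Theorem 2.1.** *There are rational weights as above and an invertible affine map*

$$G_*(y)=\big(a+B(y_1,\dots,y_{n-1})^T,\ v^*+y_n\big)$$

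*such that, as $g\downarrow0$, the sets $K_g=\Lambda(g)^{-1}G_*^{-1}D_g$ converge in the Hausdorff metric to a compact convex set $K$ with nonempty interior.*

*Let $\omega$ be the least weight of a monomial of $p\circ G_*$, and let $p_0$ be the sum of its terms of weight $\omega$. Then*

$$p_0(y)=0\quad\text{for all }y\in\partial K\text{ with }y_n<1. \tag{2.3}$$

*Proof.* A connected component of $\{p\ne0\}$ does not meet $\partial D$, so it lies either in $D$ or outside $\overline D$. Hence $\overline D$ is the closure of a union of such components and is semialgebraic.

For a nonzero affine function $\ell$, the function $g\mapsto\max_{D_g}|\ell|$ is positive, bounded and semialgebraic for $g>0$. By its Puiseux expansion [2],

$$\max_{D_g}|\ell|=(c_\ell+o(1))\,g^{w(\ell)},\qquad c_\ell>0,$$

with $w(\ell)$ rational and nonnegative. If $x^*\in D_0$ and $g\le1$, then $D_g\supset x^*+g(D_1-x^*)$, so $w(\ell)\le1$. Also $w(1)=0$ and $w(x_n-v^*)=1$.

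The sets $\{\ell:w(\ell)\ge t\}\cup\{0\}$ form a finite chain of linear subspaces. Choose a basis $\ell_0=1,\ell_1,\dots,\ell_n=x_n-v^*$ of the affine functions such that each of these subspaces is spanned by the basis elements it contains. Order it so that $w_i=w(\ell_i)$ is nondecreasing. After subtracting multiples of $\ell_n$, we may assume that $\ell_1,\dots,\ell_{n-1}$ do not depend on $x_n$. Let $G_*$ be the inverse of $x\mapsto(\ell_1(x),\dots,\ell_n(x))$.

The sets $K_g$ are uniformly bounded. In each direction, their support function is a bounded semialgebraic function of $g$ and therefore has a limit. Hence $K_g$ converges to a compact convex set $K$.

Suppose that $K$ has empty interior, so that the space $V$ of affine functions vanishing on $K$ is nonzero. From $D_{g/2}\subset D_g$ we get $\Lambda(1/2)K\subset K$. Thus $V$ is invariant under composition with $\Lambda(1/2)$, and it contains an eigenvector $\sum_{w_i=t}c_iy_i\ne0$ of this operation. By the choice of the basis, $\ell=\sum_{w_i=t}c_i\ell_i$ has $w(\ell)=t$. Therefore

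$$\max_K\Big|\sum_{w_i=t}c_iy_i\Big|=\lim_{g\downarrow0}g^{-t}\max_{D_g}|\ell|>0,$$

which is a contradiction.

Finally, we have

$$p_g:=g^{-\omega}\,p\circ G_*\circ\Lambda(g)\longrightarrow p_0. \tag{2.4}$$

A point of $\partial K$ with $y_n<1$ is a limit of points of $\partial K_g$ with last coordinate less than 1. These correspond to points of $\partial D$, so $p_g$ vanishes at them. This proves (2.3). ∎

Let $\mathcal Z$ be the space of matrices $\xi$ such that

$$\xi_{ij}=0\ \text{ if }w_i\le w_j,\qquad \xi_{nj}=0\ \text{ if }j\ne0.$$

It is closed under multiplication, and its elements are nilpotent. The *degree* of an admissible position $(i,j)$ is $w_i-w_j>0$. We write $\xi_\beta$ for the part of $\xi$ of degree $\beta$. Degrees add under multiplication, and at most $n^2$ different degrees occur.

**Lemma 2.2.** *If $\xi\in\mathcal Z$ and $L_\xi p_0=0$, then $\xi=0$. The weights have a common denominator not exceeding $(2d)^n$.*

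*Proof.* By (2.3), a continuous curve that starts in the interior of $K$, and on which $p_0\ne0$ and $y_n<1$, cannot leave $K$.

Suppose that $\xi\ne0$ and $L_\xi p_0=0$. Replacing $\xi$ by $-\xi$ if necessary, assume $\xi_{n0}\le0$. Choose $y$ in the interior of $K$ with $p_0(y)\ne0$ and $\xi y\ne0$. Along the curve $\exp(s\xi)y$, $s\ge0$, the polynomial $p_0$ is constant and the last coordinate is $y_n+s\xi_{n0}<1$. The curve therefore stays in $K$. But it is a nonconstant polynomial in $s$, and $K$ is bounded. This proves the first statement.

The weights satisfy the linear equations $w_n=1$ and $\langle\alpha-\alpha',w\rangle=0$, where $y^\alpha,y^{\alpha'}$ range over the monomials of $p_0$. Let $h$ solve the corresponding homogeneous system. Choose an interior point $y$ of $K$ with $p_0(y)\ne0$ and no zero coordinate. Along the curve $(\exp(sh_i)y_i)_{i\ge1}$, $s\in\mathbb R$, the last coordinate is constant and $p_0$ is a positive multiple of $p_0(y)$. The curve stays in $K$, so $h=0$.

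Thus $w$ is the unique solution of an integer system whose rows have Euclidean norm at most $2d$. Cramer's rule and Hadamard's inequality give the second statement. ∎

Let $\mathcal P$ be the group of invertible matrices $P$ with rows 0 and $n$ equal to $e_0^T$ and $e_n^T$, and with $P_{ij}=0$ whenever $w_i>w_j$. Let $P^0\in\mathcal P$ be obtained from $P$ by retaining only the entries with $w_i=w_j$. Then

$$\Lambda(t)^{-1}P\Lambda(t)\to P^0\quad\text{as }t\downarrow0, \tag{2.5}$$

uniformly on compact subsets of $\mathcal P$. The polynomial $p\circ G_*\circ P$ has no terms of weight below $\omega$, and its part of weight $\omega$ is $p_0\circ P^0$.

We call a list $Y$ of $n^2+n+1$ points of $\mathbb R^n$ a *good sample* if, for all $P\in\mathcal P$ and $0\ne\xi\in\mathcal Z$, neither $p_0\circ P^0$ nor $L_\xi(p_0\circ P^0)$ vanishes at every point of $Y$.

**Lemma 2.3.** *If the points of $Y$ are independent and uniformly distributed in $[-1,1]^n$, then $Y$ is good with probability one.*

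*Proof.* We have $L_\xi(p_0\circ P^0)=(L_\eta p_0)\circ P^0$, where $\eta=P^0\xi(P^0)^{-1}\in\mathcal Z$. By Lemma 2.2, all the polynomials in question are nonzero, so their zero sets have dimension at most $n-1$.

The pair $(P,\xi)$ has at most $n^2+n$ free entries. The semialgebraic set of triples $(P,\xi,Y)$ violating the definition thus has dimension at most $n^2+n+(n-1)|Y|<n|Y|$. Its projection on the space of samples has measure zero. ∎

Fix $R\ge2$. We say that an ellipsoid $E$ *rounds* $D_g$ if $E\subset D_g\subset R\cdot E$. Let $w_+$ be the least positive weight.

**Lemma 2.4.** *Let $E$ have center $x$ and round $D_g$. For small $g$, the ellipsoid $\widetilde E=\Lambda(g)^{-1}G_*^{-1}E$ has bounded center and semiaxes $\Theta(1)$. Moreover,*

$$\frac g{2R}\le x_n-v^*\le g,\qquad \operatorname{dist}(x,D_0)=O(g^{w_+}).$$

*Proof.* The first statement follows from $\widetilde E\subset K_g\subset R\cdot\widetilde E$ and Theorem 2.1. For small $g$, the height of $D_g$ in direction $e_n$ is $g$, so that of $E$ is at least $g/R$. This gives the bounds on $x_n-v^*$.

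Let $\pi$ set the coordinates of positive weight to zero, and let $y=G_*^{-1}x$. The convex sets $\pi K_g=\pi G_*^{-1}D_g$ converge to $G_*^{-1}D_0$. Each contains a ball of fixed radius about $\pi y$ in the range of $\pi$. Hence $\pi y\in G_*^{-1}D_0$ for small $g$, while $\|y-\pi y\|=O(g^{w_+})$. ∎

## 3. The predictor.

Let $P\in\mathcal P$ and $0<\epsilon<1$. We say that an affine map $G$ is *$(P,\epsilon)$-accurate* if

$$G=G_*P(I+\xi),\qquad \xi\in\mathcal Z,\qquad |\xi_{ij}|\le\epsilon^{w_i-w_j}\ \text{ for }w_i>w_j. \tag{3.1}$$

We first show how to improve such a map and then how to obtain one from an ellipsoid.

### 3.1. Improving the coordinates.

Set

$$N=8n^2,\qquad Q=(4N+2)d,\qquad z=\exp(2\pi\sqrt{-1}/Q).$$

For $k\in\mathbb Z^n$, an integer $j$ and a polynomial $f$, define

$$f_{[j]}(y)=\frac1Q\sum_{l=0}^{Q-1}z^{-lj}f(z^{lk_1}y_1,\dots,z^{lk_n}y_n). \tag{3.2}$$

This is the sum of the terms of $f$ whose exponents satisfy $\langle\alpha,k\rangle\equiv j\pmod Q$.

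**Procedure 1.** Given weights $w$, an affine map $G$, a number $\epsilon\in(0,1)$ and a sample $Y$, set $\tau=\sqrt\epsilon$. For each degree $\delta$ of $\mathcal Z$, in increasing order:

1. Set $f=p\circ G\circ\Lambda(\tau)$ and $k_i=\lfloor Ndw_i/\delta\rfloor$.
2. Choose $j_0\in\{0,\dots,Q-1\}$ maximizing $\sum_{y\in Y}|f_{[j_0]}(y)|$. For a polynomial $h$ define
$$\Pi h=\sum_{s=(N-1)d}^{(2N+1)d}h_{[j_0-s]}.$$
3. Among the matrices $\zeta\in\mathcal Z$ supported in degrees $[\delta,2\delta]$, find one minimizing
$$\sum_{y\in Y}\big(\Pi(f+L_\zeta f)(y)\big)^2. \tag{3.3}$$
4. Set $G\leftarrow G\Lambda(\tau)(I+\zeta_\delta)\Lambda(\tau)^{-1}$.

Step 3 is a linear least squares problem. Only the part $\zeta_\delta$ of its solution is used in step 4. The whole procedure requires $O(n^6d)$ values and gradients of $p$.

**Lemma 3.1.** *Let $w$ be the weights of Theorem 2.1, let $Y$ be good, and let $\mathcal C\subset\mathcal P$ be compact. For all sufficiently small $\epsilon$ and all $P\in\mathcal C$, Procedure 1 turns a $(P,\epsilon)$-accurate map into a $(P,\epsilon^{6/5})$-accurate map.*

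*Proof.* The updates preserve the form $G=G_*P(I+\xi)$ with $\xi\in\mathcal Z$. Multiplying $f$ by a positive number does not affect the procedure, so we divide it by $\tau^\omega$. Then

$$f=f^*\circ(I+\chi),\qquad f^*=\tau^{-\omega}p\circ G_*\circ P\circ\Lambda(\tau),\qquad \chi=\Lambda(\tau)^{-1}\xi\Lambda(\tau).$$

Call $\langle\alpha,w\rangle-\omega$ the *offset* of $y^\alpha$. The polynomial $f^*$ has no terms of negative offset, and a coefficient of offset $t\ge0$ is $O(\tau^t)$.

Let $\delta_1<\dots<\delta_r$ be the degrees, and put $\gamma_l=2(1-2/N)^l$. Since $r\le n^2$, we have $3/2\le\gamma_l\le2$ for $0\le l\le r$. We prove by induction that after $l$ stages

$$\chi_\beta=O(\tau^{\gamma_l\beta})\quad\text{for }\beta\in\{\delta_1,\dots,\delta_l\},\qquad \chi_\beta=O(\tau^\beta)\quad\text{for all }\beta. \tag{3.4}$$

For $l=0$ this follows from (3.1). Assume it for $l-1$, and let $\delta=\delta_l$. In particular,

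$$f=p_0\circ P^0+o(1). \tag{3.5}$$

*The action of $\Pi$.* By (3.5), compactness and the goodness of $Y$, the sum $\sum_Y|f(y)|$ is bounded away from zero. So is the maximum in step 2. The class $j_0$ therefore contains an exponent $\alpha^0$ of offset zero with $|\alpha^0|\le d$.

For $|\alpha|\le d$ we have $0\le Nd\langle\alpha,w\rangle/\delta-\langle\alpha,k\rangle<d$. If $y^\alpha$ has offset $t$ and $s=\langle\alpha^0-\alpha,k\rangle$, it follows that

$$|s+Ndt/\delta|<d.$$

If $-2\delta\le t\le-\delta$, then $(N-1)d<s<(2N+1)d$. If $-(1-2/N)\delta\le t\le2\delta$, then $(2N+1)d-Q<s<(N-1)d$. Hence

$$\begin{aligned}&\Pi\text{ retains every monomial with offset in }[-2\delta,-\delta],\\ &\Pi\text{ deletes every monomial with offset in }[-(1-2/N)\delta,\ 2\delta].\end{aligned} \tag{3.6}$$

Any other monomial is either retained or deleted, so $\Pi$ does not increase the norm.

*A candidate with small residual.* Let $\chi^<$ be the part of $\chi$ in degrees below $\delta$, and put

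$$\eta=-(I+\chi)^{-1}(\chi-\chi^<)\in\mathcal Z.$$

Then $(I+\chi)(I+\eta)=I+\chi^<$. The matrix $\eta$ has only degrees $\beta\ge\delta$, with $\eta_\beta=O(\tau^\beta)$ and $\eta_\delta=-\chi_\delta$. Let $\zeta^\circ$ be its part in degrees $[\delta,2\delta]$. Both $\|\eta\|^2$ and $\|\eta-\zeta^\circ\|$ are $O(\tau^{2\delta})$. Taylor expansion gives

$$f+L_{\zeta^\circ}f=f\circ(I+\eta)+O(\tau^{2\delta})=f^*\circ(I+\chi^<)+O(\tau^{2\delta}).$$

Expand $f^*\circ(I+\chi^<)$. Each term comes from a coefficient of $f^*$, of offset $t_0\ge0$, and a product of entries of $\chi^<$, of total degree $t_1\ge0$. The term has offset $t_0-t_1$ and size $O(\tau^{t_0+\gamma_{l-1}t_1})$. By (3.6), it can survive $\Pi$ only if $t_0>2\delta$ or $t_1>(1-2/N)\delta$. In both cases its size is $O(\tau^{\gamma_l\delta})$. Thus

$$\Pi(f+L_{\zeta^\circ}f)=O(\tau^{\gamma_l\delta}). \tag{3.7}$$

*The least squares solution.* For $\zeta$ supported in degrees $[\delta,2\delta]$, all offsets of $L_\zeta(p_0\circ P^0)$ lie in $[-2\delta,-\delta]$. By (3.5) and (3.6),

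$$\Pi L_\zeta f=L_\zeta(p_0\circ P^0)+o(1)\|\zeta\|.$$

Since $Y$ is good and $\mathcal C$ is compact, the least singular value of $\zeta\mapsto(\Pi L_\zeta f)|_Y$ is bounded away from zero. The minimizer $\zeta$ of (3.3) has residual no larger than that of $\zeta^\circ$. Hence (3.7) gives $\zeta=\zeta^\circ+O(\tau^{\gamma_l\delta})$, and so

$$\zeta_\delta=-\chi_\delta+O(\tau^{\gamma_l\delta})=O(\tau^\delta).$$

Step 4 replaces $\chi$ by $\chi+\zeta_\delta+\chi\zeta_\delta$. The parts of degree below $\delta$ do not change, and the part of degree $\delta$ becomes $O(\tau^{\gamma_l\delta})$. A part of degree $\beta>\delta$ remains $O(\tau^\beta)$. This proves (3.4).

At the end of the procedure, $\xi_\beta=\tau^\beta\chi_\beta=O(\tau^{5\beta/2})=O(\epsilon^{5\beta/4})$. Since $\beta\ge\delta_1>0$, its entries are at most $\epsilon^{6\beta/5}$ in absolute value for small $\epsilon$. ∎

### 3.2. Predicting the next level set.

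**Procedure 2.** Given $E=\{x+\Sigma^{1/2}u:\|u\|_2\le1\}$, a number $\mu\in(0,1)$ and a sample $Y$:

1. Write the leading block of $\Sigma$ of order $n-1$ as $U\operatorname{diag}(\lambda)U^T$, with $U$ orthogonal and $\lambda_1\ge\dots\ge\lambda_{n-1}$.
2. For $1\le i<n$, let $w_i$ be a fraction in $[0,1]$ of least denominator within distance $|\log\mu|^{-1/2}$ of $\log\lambda_i/(2\log\mu)$. Report failure if some $i$ has no such fraction with denominator at most $(2d)^n$, or if the $w_i$ are not nondecreasing. Set $w_0=0$ and $w_n=1$.
3. Set $G(y)=x+\operatorname{diag}(U,1)y$ and $\epsilon=\sqrt\mu$.
4. Repeat ten times: apply Procedure 1, then set $\epsilon\leftarrow\epsilon^{6/5}$.
5. Return $A=G\Lambda(\mu)G^{-1}$ and $\hat v=G(0)_n$.

Step 2 is carried out with continued fractions. All integers involved in the two procedures have $O(n\log(2d))$ bits. On every input, the numbers of operations and of evaluations of $p$ are therefore polynomial in $n$ and $d$.

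**Theorem 3.2.** *Let $Y$ be good and $R\ge2$. There is $\bar\mu>0$ with the following property. If $\mu<\bar\mu$, $\mu\le g\le2R\mu$, and $E$ rounds $D_g$, then Procedure 2 does not fail, $|\hat v-v^*|\le\mu^3$, and*

$$\tfrac12\cdot A(E)\subset D_{g^+}\subset2R\cdot A(E)\qquad\text{whenever }|g^+-\mu g|\le\mu^3. \tag{3.8}$$

*Proof.* Let $w$ denote the true weights, and put $\Lambda'=\operatorname{diag}(\mu^{w_1},\dots,\mu^{w_{n-1}})$. By Lemma 2.4,

$$U\operatorname{diag}(\lambda)U^T=B\Lambda'S\Lambda'B^T,$$

where $S$ is positive definite with eigenvalues $\Theta(1)$. The minimax principle gives $\lambda_i=\Theta(\mu^{2w_i})$. Thus $\log\lambda_i/(2\log\mu)=w_i+O(1/|\log\mu|)$, and step 2 finds the true weights when $\mu$ is small.

The same identity shows that $(\Lambda')^{-1}B^{-1}U\Lambda'$ is bounded. Let $M=G_*^{-1}G$, with $G$ as in step 3. The linear part of $M$ is $\operatorname{diag}(B^{-1}U,1)$, and $M_{i0}=(G_*^{-1}x)_i=O(\mu^{w_i})$. Hence $M$, $M^{-1}$ and $\Lambda(\mu)^{-1}M\Lambda(\mu)$ are bounded.

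Group the indices by weight. The blocks of $M$ below the diagonal tend to zero, so its trailing block principal submatrices have bounded inverses. Block elimination gives $M=P(I+\xi)$, where $P$ is block upper triangular, $P$ and $P^{-1}$ are bounded, and $\xi$ is strictly block lower triangular.

Rows 0 and $n$ of $M$ are $e_0^T$ and $e_n^T+M_{n0}e_0^T$. Since $e_0^T\xi=0$, row 0 of $P$ is $e_0^T$. The last block columns of $P$ and $M$ agree, so row $n$ of $P$ is $e_n^T$, and row $n$ of $\xi$ is $M_{n0}e_0^T$. Thus $\xi\in\mathcal Z$, and $P$ lies in a fixed compact subset of $\mathcal P$.

By (2.5), applied to $P^{-1}$, the matrix $\Lambda(\mu)^{-1}(I+\xi)\Lambda(\mu)$ is bounded. Hence $\xi_{ij}=O(\mu^{w_i-w_j})$, and $G$ is $(P,\sqrt\mu)$-accurate for small $\mu$. Since $(6/5)^{10}>6$, Lemma 3.1 shows that the final $G$ is $(P,\mu^3)$-accurate. From now on $M$ and $\xi$ refer to this final map. In particular, $|\hat v-v^*|=|\xi_{n0}|\le\mu^3$.

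For $t\in\{g,\mu g\}$ we have $\mu^3/t\le\mu$. By (2.5) and (3.1),

$$M_t:=\Lambda(t)^{-1}M\Lambda(t)=P^0+o(1).$$

It follows that

$$J:=\Lambda(g^+)^{-1}G_*^{-1}AG_*\Lambda(g)=\Lambda(\mu g/g^+)\,M_{\mu g}M_g^{-1}=I+o(1). \tag{3.9}$$

In the coordinates of $K_{g^+}$, the ellipsoid $A(E)$ is $J\widetilde E$. We know that $\widetilde E\subset K_g\subset R\cdot\widetilde E$, that $\widetilde E$ has bounded center and semiaxes $\Theta(1)$, and that $K_g$ and $K_{g^+}$ have Hausdorff distance $o(1)$. Comparing support functions gives $\frac12\cdot J\widetilde E\subset K_{g^+}\subset2R\cdot J\widetilde E$ for small $\mu$. ∎

## 4. A path following algorithm.

Let $F$ be a $\nu$-self-concordant barrier for $D$. We assume that we can test whether $x\in D$ and, if so, evaluate $\nabla F(x)$ and $\nabla^2F(x)$. The barrier need not be related to $p$.

Let $\|\cdot\|_x$ be the norm defined by $\nabla^2F(x)$, and let $\|\cdot\|_x^*$ be its dual. Put

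$$F_\mu(x)=\frac{x_n}\mu+F(x),\qquad \lambda(x,\mu)=\|\nabla F_\mu(x)\|_x^*,\qquad E(x)=\{u:\|u-x\|_x\le1\}.$$

The minimizer of $F_\mu$ is denoted by $x(\mu)$. We use the following facts from [13, Chapter 4] and [14, Chapter 2], in which $\lambda=\lambda(x,\mu)$.

- **(F1)** $E(x)\subset\overline D$ and $\|\nabla F(x)\|_x^*\le\sqrt\nu$. The set $\{x:\|\nabla F(x)\|_x^*\le1/2\}$ lies in a compact subset of $D$.
- **(F2)** If $u\in\overline D$ and $\nabla F(x)^T(u-x)\ge0$, then $\|u-x\|_x\le3\nu$.
- **(F3)** If $\lambda\le1/9$, then $x_n-v^*\le2\nu\mu$, $\|x-x(\mu)\|_x\le1/8$, and $\|\cdot\|_x\le\frac87\|\cdot\|_{x(\mu)}$.
- **(F4)** If $u\in\overline D$ and $0\le t<1$, then $F(x+t(u-x))\le F(x)-\nu\log(1-t)$.
- **(F5)** If $\lambda<1$, a full Newton step for $F_\mu$ gives decrement at most $(\lambda/(1-\lambda))^2$. For any $\lambda$, the damped step with steplength $1/(1+\lambda)$ stays in $D$, gives decrement at most $2\lambda^2$, and decreases $F_\mu$ by at least $\lambda-\log(1+\lambda)$.

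Set

$$\sigma=\frac1{8\sqrt\nu},\qquad R=60\nu^2,\qquad m=\big\lceil200\nu\big(4+\log(4R+1)\big)\big\rceil.$$

We assume that a point near the central path is given, and we scale $x_n$ so that its parameter is $\mu=1$.

**Algorithm 1.** Given $x\in D$ with $\lambda(x,1)\le1/9$, set $\mu=1$ and draw $Y$ as in Lemma 2.3. Each iteration consists of the following steps.

1. *(Predictor.)* If $\mu>(1+\sigma)^{-m}$, go to step 3. Otherwise apply Procedure 2 to $E(x)$ and $\mu$. If it fails or $A(x)\notin D$, go to step 3.
2. *(Corrector.)* Starting at $A(x)$, take at most $m$ damped Newton steps for $F_{\mu^2}$. As soon as a point $x^+$ satisfies $\lambda(x^+,\mu^2)\le1/9$, set $(x,\mu)\leftarrow(x^+,\mu^2)$ and end the iteration.
3. *(Safe steps.)* Repeat $m$ times: set $\mu\leftarrow\mu/(1+\sigma)$, and update $x$ by a full Newton step for $F_\mu$.

Let $(x^k,\mu_k)$ be the pair obtained after $k$ iterations.

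### 4.1. Polynomiality of the path following algorithm.

**Theorem 4.1.** *Assume (2.2). For every sample $Y$, Algorithm 1 is well defined and $\lambda(x^k,\mu_k)\le1/9$ for all $k$. An iteration uses a number of operations and oracle calls that is polynomial in $n$, $d$ and $\nu$. For $\varepsilon\le1/2$, a point with $\mu\le\varepsilon$, and hence with $x_n-v^*\le2\nu\varepsilon$, is reached after $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps.*

*Proof.* If $\lambda(x,\mu)\le1/9$, then by (F1)

$$\lambda\Big(x,\frac\mu{1+\sigma}\Big)\le\frac{1+\sigma}9+\sigma\sqrt\nu\le\frac14.$$

By (F5), a safe step restores $\lambda\le1/9$. Step 2 checks this inequality explicitly.

An iteration uses at most one call of Procedure 2 and $2m$ Newton steps, and it divides $\mu$ by at least $(1+\sigma)^m$. Suppose that $k\ge1$ iterations are completed with $\mu>\varepsilon$. Then $km\log(1+\sigma)<\log(1/\varepsilon)$, and the first $k+1$ iterations use at most $4km$ Newton steps. The first iteration consists only of safe steps, so the bound also holds if the tolerance is reached during it. ∎

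### 4.2. Quadratic convergence.

**Lemma 4.2.** *If $\mu$ is sufficiently small and $\lambda(x,\mu)\le1/9$, then $E(x)$ rounds $D_{4\nu\mu}$.*

*Proof.* By (F1), $\|e_n\|_x^*\le\mu(\sqrt\nu+1/9)\le2\nu\mu$. Together with (F3), this gives $E(x)\subset D_{4\nu\mu}$.

Let $c=x(\mu)$, so that $\nabla F(c)=-e_n/\mu$. As $\mu\downarrow0$, the point $c$ leaves every compact subset of $D$. By (F1), for small $\mu$,

$$c_n-v^*\ge\|e_n\|_c^*=\mu\|\nabla F(c)\|_c^*\ge\mu/2.$$

Hence (F2) gives $D_{\mu/2}\subset3\nu\cdot E(c)$.

Take $x^*\in D_0$. Every $u\in D_{4\nu\mu}$ has the form $x^*+8\nu(u'-x^*)$ with $u'\in D_{\mu/2}$. Thus $\|u-c\|_c\le3\nu+48\nu^2\le51\nu^2$. By (F3), $\|u-x\|_x\le\frac87\cdot51\nu^2+\frac18\le R$. ∎

**Theorem 4.3.** *Assume (2.2). With probability one, Algorithm 1 satisfies $\mu_{k+1}=\mu_k^2$ for all sufficiently large $k$. Moreover,*

$$x_n^{k+1}-v^*=O\big((x_n^k-v^*)^2\big),$$

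*and $\operatorname{dist}(x^k,D_0)$ converges to zero R-quadratically.*

*Proof.* By Lemma 2.3 we may assume that $Y$ is good, and by Theorem 4.1 we have $\mu_k\to0$. For small $\mu$, Lemma 4.2 allows us to apply Theorem 3.2 with $E=E(x)$, $g=4\nu\mu$ and $g^+=4\nu\mu^2$.

Put $\bar x=A(x)$ and $c=x(\mu^2)$. By (3.8), $\bar x$ is an interior point of $D_{g^+}$, so $\bar x\in D$. Since $c\in D_{g^+}\subset2R\cdot A(E)$, we also have

$$u=\bar x+\frac{\bar x-c}{4R}\in\tfrac12\cdot A(E)\subset\overline D.$$

Now $\bar x=c+\frac{4R}{4R+1}(u-c)$. Therefore (F4) gives

$$F_{\mu^2}(\bar x)-F_{\mu^2}(c)\le4\nu+\nu\log(4R+1)\le\frac m{200}.$$

A damped step with $\lambda>1/9$ decreases $F_{\mu^2}$ by more than $1/9-\log(10/9)>1/200$. The corrector thus succeeds within $m$ steps, and $\mu_{k+1}=\mu_k^2$.

Lemmas 2.4 and 4.2 give $x_n^k-v^*=\Theta(\mu_k)$ and $\operatorname{dist}(x^k,D_0)=O(\mu_k^{w_+})$. The remaining statements follow. ∎

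**Proposition 4.4.** *If $F=-\log p$ and $Y$ is good, then the corrector eventually takes at most one Newton step per iteration.*

*Proof.* We use the notation of the preceding proof and of (2.4). Up to additive constants, $F_\mu$ equals $4\nu y_n-\log p_g(y)$ in the coordinates of $K_g$, and $F_{\mu^2}$ equals $4\nu y_n-\log p_{g^+}(y)$ in those of $K_{g^+}$. If $x$ has coordinates $y$ in the first system, then by (3.9) $\bar x$ has coordinates $Jy=y+o(1)$ in the second.

The barrier varies by a bounded amount on $\frac12\cdot E(x)$. In the coordinates of $K_g$, this set lies in a bounded region and contains a ball of fixed radius. Since $p_g\to p_0\ne0$, the value $p_g(y)$ is bounded away from zero. The gradients and Hessians of the two functions at the two points therefore differ by $o(1)$.

The Hessians have eigenvalues $\Theta(1)$ by Lemma 2.4. Since the Newton decrement is affinely invariant, $\lambda(\bar x,\mu^2)=\lambda(x,\mu)+o(1)\le1/5$. One damped step gives decrement at most $2/25<1/9$. ∎

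**Corollary 4.5.** *Consider the minimization of a linear function over a bounded affine section of the hyperbolicity cone of a polynomial of degree $d$, where the section has dimension $n$ and meets the interior of the cone. Given a well-centered starting point and an evaluation oracle for the polynomial, Algorithm 1 reduces $\mu$ below $\varepsilon$ in $O(\sqrt d\log(1/\varepsilon))$ Newton steps. Its cost per iteration is polynomial in $n$ and $d$. With probability one it converges Q-quadratically, eventually with at most one corrector step per iteration.*

*Proof.* Let $p$ be the restriction of the polynomial to the section, with its sign chosen so that $p>0$ on $D$. By Güler's theorem [5], $-\log p$ is a $d$-self-concordant barrier. Its derivatives are obtained by interpolation. A point belongs to $D$ exactly when $p$ has no zero on the segment joining it to the starting point, and this can be decided by interpolation and Sturm's theorem. Now apply Theorems 4.1 and 4.3 and Proposition 4.4. ∎

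Semidefinite programs correspond to $p(x)=\det(C_0+\sum_ix_iC_i)$. The corollary places no restriction on their singularity degree.

## 5. An algorithm without a barrier.

For a general convex polynomial constraint, a computable self-concordant barrier may not be available. In this section we assume instead a separation oracle for $\overline D$. We also assume that we know a ball of radius $r_1$ containing $D$ and the radius $r_0$ of some ball contained in $D$.

Set $R=(n+1)\sqrt n$. We use the following property of the shallow-cut ellipsoid method [4, sections 3.3 and 4.6]. Suppose that a convex body $C$, given by a separation oracle, lies in a known ellipsoid $E'$ and contains a translate of $t\cdot E'$. Then an ellipsoid $E$ with $E\subset C\subset R\cdot E$ can be found with a number of operations and oracle calls polynomial in $n$ and $\log(1/t)$. We call this *rounding* $C$.

Write $D(v)=\{x\in\overline D:x_n\le v\}$.

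**Algorithm 2.** Draw $Y$ as in Lemma 2.3. Let $v$ be the maximum of $x_n$ on the outer ball, and round $D(v)=\overline D$ to obtain $E$. In each iteration, let $x$ be the center of $E$, set $\mu=v-x_n$, and proceed as follows.

1. *(Predictor.)* If $\mu\ge1$, or if Procedure 2 fails on $E$ and $\mu$, go to step 4. Otherwise set $\bar E=A(E)$ and $v^+=\hat v+\mu(v-\hat v)$.
2. Check that $v^+\le x_n$ and that the $2n$ endpoints of the axes of $\frac12\cdot\bar E$ lie in $D(v^+)$. If not, go to step 4.
3. *(Corrector.)* Round $C=D(v^+)\cap(5R^2\cdot\bar E)$ to obtain $E^+$. In coordinates in which $\bar E$ is the unit ball, check that the center and the semiaxes of $E^+$ have length at most $2R$. If so, set $(v,E)\leftarrow(v^+,E^+)$ and end the iteration.
4. *(Safe step.)* Set $v\leftarrow x_n$, and round $D(v)$ to obtain the new $E$.

Let $g_k=v-v^*$ after $k$ iterations. The center of the current ellipsoid is a feasible point with optimality gap at most $g_k$.

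**Theorem 5.1.** *Assume (2.2). The initialization of Algorithm 2 has cost polynomial in $n$ and $\log(r_1/r_0)$, and each iteration has cost polynomial in $n$ and $d$. For every sample,*

$$g_k\le2r_1(1+1/R)^{-k}.$$

*With probability one, $g_{k+1}\le2g_k^2$ for all sufficiently large $k$.*

*Proof.* We first check that $E$ always rounds $D(v)$ and that each rounding has polynomial cost. In step 4, the set $D(x_n)$ lies in $R\cdot E$ and contains a translate of $\frac12\cdot E$. In step 3, the set $C$ contains $\frac1{2\sqrt n}\cdot\bar E$, by the test in step 2.

If the test in step 3 succeeds, then

$$C\subset R\cdot E^+\subset(2R+2R^2)\cdot\bar E.$$

This lies in the interior of $5R^2\cdot\bar E$. Convexity of $D(v^+)$ then forces $C=D(v^+)$, so $E^+$ rounds $D(v^+)$.

Let $h$ be half the height of $E$ in direction $e_n$, and let $g=v-v^*$. We have $h\le\mu$ and $x_n-v^*\le Rh$. Hence

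$$\mu\le g\le(R+1)\mu,\qquad x_n-v^*=g-\mu\le\frac g{1+1/R}.$$

In every iteration the new level is at most $x_n$. This proves the global bound.

Now let $Y$ be good and let $g$ be small, so that Theorem 3.2 applies. The number $g^+=v^+-v^*$ satisfies

$$|g^+-\mu g|=(1-\mu)|\hat v-v^*|\le\mu^3.$$

Thus $g^+\le2g^2\le g/(2R)\le x_n-v^*$, where the last inequality comes from Lemma 2.4. The other tests in steps 2 and 3 succeed by (3.8). Hence the new gap is $g^+\le2g^2$. ∎

**Corollary 5.2.** *Let $f_0,\dots,f_l$ be convex polynomials of known degrees, given by evaluation oracles. Suppose that $\{u:f_1(u)\le0,\dots,f_l(u)\le0\}$ is bounded and contains a point $u^0$ at which all the inequalities are strict. Let $T>f_0(u^0)$, and suppose that the ball data above are known for*

$$D=\{(u,t):\ f_i(u)<0\ (1\le i\le l),\ \ f_0(u)<t<T\}.$$

*Then Algorithm 2 minimizes $f_0$ subject to $f_i\le0$, $1\le i\le l$. Its cost per iteration is polynomial in the dimension, in $l$ and in the degrees, and its convergence is Q-quadratic with probability one.*

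*Proof.* Take $p=(T-t)(t-f_0)f_1\cdots f_l$. The gradient of a violated constraint gives a separating hyperplane, so Theorem 5.1 applies. ∎

## 6. Conclusions.

We have shown that linear optimization over a convex body with a known boundary polynomial admits Q-quadratic convergence at polynomial cost per iteration, with no regularity assumption on the solution. With probability one, the total cost of reaching accuracy $\varepsilon$ with Algorithm 1 is at most

$$C+\operatorname{poly}(n,d,\nu)\log\log(1/\varepsilon).$$

The same holds for Algorithm 2 without the parameter $\nu$. The polynomial is the same for all instances. Degeneracy and conditioning affect only the additive term $C$, which depends on the instance and the sample. Algorithm 1 also retains the standard global bound on the number of Newton steps.

The results have three limitations. We have not bounded $C$, and our proofs require quantities such as $\mu^{w_+}$ to be small, which takes a long time on problems like (1.1). The analysis assumes exact arithmetic, and we have made no attempt to reduce the degree of the polynomial cost. Finally, convexity of the level sets is essential to our argument, so the nonmonotone complementarity problems treated in [16] are not covered.

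## REFERENCES

[1] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257, 2023.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814, 2024.

[4] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[5] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res., 22 (1997), pp. 350–377.

[6] J. Heintz and C. P. Schnorr, *Testing polynomials which are easy to compute*, in Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 262–272.

[7] G. R. Kempf, *Instability in invariant theory*, Ann. of Math., 108 (1978), pp. 299–316.

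[8] G. Lecerf, *Quadratic Newton iteration for systems with multiplicity*, Found. Comput. Math., 2 (2002), pp. 247–293.

[9] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

[10] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[11] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[12] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

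[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems*, SIAM J. Optim., 26 (2016), pp. 139–170.

[16] F. A. Potra, *Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity*, SIAM J. Optim., 24 (2014), pp. 1–28.

[17] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.

[18] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J., 40 (1991), pp. 1267–1275.

[19] J. Stoer and M. Wechs, *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Math. Program., 83 (1998), pp. 407–423.

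[20] J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 832–862.

[21] S. J. Wright and Y. Zhang, *A superquadratic infeasible-interior-point algorithm for linear complementarity problems*, Math. Program., 73 (1996), pp. 269–289.

[22] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang, *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming*, Math. Program., 59 (1993), pp. 151–162.
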